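\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DWZ}{D_{WZ}}
\begin{document}
\title{The Worst-Case Price of Delay in Lossy Source Coding with Side Information at the Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a single block length suffices to approach the Wyner--Ziv distortion-rate function to a given accuracy, for all memoryless sources with finite alphabets, all distortion measures with values in $[0,1]$, and all rates. Specifically, there is always a fixed-rate code of length $n$ whose expected distortion exceeds this function by at most $(\sqrt{\ln n}+3)/\sqrt n$. The bound is asymptotically tight: the worst-case excess distortion is $(\sqrt{\ln n}+o(1))/\sqrt n$. The lower bound uses Hamming distortion, with a source and a rate that depend on $n$. Its leading term remains valid for variable-rate codes with unlimited encoding delay and memory, as long as the decoder looks at most $n$ samples ahead in the side information. The main tool is a modification of the test channel that converts its Shannon information into R\'enyi information, at a small cost in distortion. We also show that the worst-case excess distortion of time-shared scalar codes tends to $1/2$ as the rate grows.
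\end{abstract}

\section{Introduction}

The theorem of Wyner and Ziv (WZ) \cite{WZ} gives the least distortion attainable at a given rate when only the decoder observes side information. It concerns arbitrarily long blocks, and much work has been devoted to what remains of it under a delay constraint. Structure theorems for zero-delay codes were obtained in \cite{Ten} and \cite{KM}. Decoders with limited look-ahead in the side information were studied in \cite{WE}. Reani and Merhav \cite{RM} bounded the distortion of scalar codes from below, by using the R\'enyi information measure in the generalized data processing theorem of Ziv and Zakai \cite{ZZ}. Their examples show that scalar codes can stay well above the WZ function when the alphabet is large, and that time-sharing can outperform every fixed-rate scalar code. This raises a basic question. Can any given block length be defeated by a large enough alphabet, or is there a block length that is good for all sources?

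The known finite-length results treat one source at a time. Without side information, the excess distortion of a fixed source is of order $(\ln n)/n$, under regularity conditions \cite{ZYW}. For the WZ problem, non-asymptotic achievability bounds were given in \cite{WKT} and \cite{LA}, among others. The second-order term under an excess-distortion criterion was improved in \cite{LL}, and determined for a large class of finite sources in \cite{Zhou}. All these results are expressed through the information density of a test channel. The rate controls only the mean of this random variable, and for an alphabet of size $K$ its variance can be of order $\ln^2K$. Markov's inequality, used as in the substate theorem \cite{JRS}, removes the dependence on the source, but it multiplies the rate by about $1/\delta$ in return for an excess distortion $\delta$.

In this paper, we answer the question for memoryless sources with finite alphabets and distortion measures with values in $[0,1]$. Let $\Delta_n$ be the supremum, over all such problems and all rates, of the gap between the expected distortion of the best code of length $n$ and the WZ function at the same rate. We prove that
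\begin{equation}
\Delta_n\le\frac{\sqrt{\ln n}+3}{\sqrt n}\quad\text{for every }n,
\qquad
\Delta_n=\frac{\sqrt{\ln n}+o(1)}{\sqrt n}\quad\text{as }n\to\infty .
\label{main}
\end{equation}
We are not aware of an earlier result showing even that $\Delta_n\to0$.

The difficulty in the upper bound is that one sample with a very large information density can spoil the decoding of a whole block. The encoder cannot set such samples aside, because whether a sample is of this kind depends on the side information. We construct a new test channel whose information density is clipped automatically, whatever the side information turns out to be. Its R\'enyi information, the measure that gives lower bounds in \cite{RM}, is then bounded by the Shannon information of the original channel. The construction starts from the exponential race that underlies the Poisson functional representation \cite{LE}. The new step is to replace the exponential law of the winning time by a Gamma law. The block code is then supplied by the Poisson matching lemma of Li and Anantharam \cite{LA}.

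For the lower bound, we choose a source and a rate depending on $n$, degrade the side information gradually, and follow the conditional entropy of the encoder output. This is in the spirit of the area theorem for erasure channels \cite{AKB}. To treat decoders with unlimited memory, we change the law of future samples only, an idea familiar from fixed-delay channel coding \cite{Sahai}.

The paper is arranged as follows. Section 2 formulates the problem. The upper bound is proved in Subsection 2.1 and the lower bound in Subsection 2.2. Section 3 contains consequences for large alphabets, for time-shared scalar codes, and for the variance of the information density of optimal test channels. Section 4 lists some open questions.

\section{Problem Formulation and Results}

Random variables are written in capital letters and their alphabets in calligraphic letters. We write $X_i^j=(X_i,\ldots,X_j)$, $X^j=X_1^j$ and $a_+=\max\{a,0\}$. Relative entropy is denoted by $\KL(\cdot\|\cdot)$. All logarithms are natural.

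The pairs $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ with distribution $p(x,y)$ on a finite set $\mathcal X\times\mathcal Y$. Letters of probability zero are discarded. The distortion measure is $\rho:\mathcal X\times\hat{\mathcal X}\to[0,1]$, where $\hat{\mathcal X}$ is finite. A code of length $n$ and rate $R\ge0$ maps $X^n$ to a message $Z\in\{1,\ldots,\lfloor e^{nR}\rfloor\}$, and maps $(Z,Y^n)$ to $\hat X^n$. Let $D_n(R)$ be the least value of $\frac1n\sum_i\E\rho(X_i,\hat X_i)$ over such codes. The WZ distortion-rate function is
\begin{equation}
\DWZ(R)=\min\left\{\E\rho(X,g(U,Y)):\ I(X;U|Y)\le R\right\},
\label{wz}
\end{equation}
where the minimum is over all functions $g$ and all finite-valued $U$ such that $U\leftrightarrow X\leftrightarrow Y$ is a Markov chain. We call $p(u|x)$ the test channel. Its information density is
\begin{equation}
\imath=\ln\frac{p(U|X)}{p(U|Y)},\qquad \E\,\imath=I(X;U|Y).
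\end{equation}
By \cite{WZ}, $D_n(R)\ge\DWZ(R)$, and the difference tends to zero for each fixed source. Our subject is
\begin{equation}
\Delta_n=\sup\,[D_n(R)-\DWZ(R)],
\end{equation}
where the supremum is over all finite alphabets and all $p(x,y)$, $\rho$ and $R$ as above.

We use the following known result.

\begin{lemma}[Li and Anantharam]
Let $\{a_x\}$ and $\{b_y\}$ be probability densities with respect to a probability measure $\mu$ on a Polish space, and let $M$ be a positive integer. There is a scheme, using shared randomness independent of $(X,Y)$, with the following properties. The encoder observes $X$ and produces $T$ and $Z\in\{1,\ldots,M\}$. Given $(X,Y)$, the density of $T$ is $a_X$. The decoder observes $(Z,Y)$ and produces $\hat T$, and
\begin{equation}
\Pr\{\hat T\ne T\}\le\E\left[\frac{\Lambda}{M+\Lambda}\right],\qquad \Lambda=\frac{a_X(T)}{b_Y(T)},
\label{pml}
\end{equation}
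provided that $\Lambda<\infty$ almost surely.
\label{lem:pml}
\end{lemma}

This is \cite[Lemma 2]{LA}, applied as in the proof of \cite[Theorem 3]{LA}. The encoder's distribution for $(T,Z)$ is the product of $a_X\mu$ and the uniform distribution, and the decoder's is the product of $b_Y\mu$ and the point mass at the received message.

\subsection{An upper bound that does not depend on the source}

Let $\mathcal U$ be a finite set and fix $0<\epsilon<1$. Let $\mu$ be the law of a vector $T=(T_u)_{u\in\mathcal U}$ of independent exponential random variables of mean one. For a distribution $P$ on $\mathcal U$, define
\begin{equation}
\gamma_P(T)=\min_{u:\,P(u)>0}\frac{T_u}{P(u)},\qquad
\phi_P(T)=\frac{\gamma_P(T)^{\epsilon-1}}{\Gamma(\epsilon)},
\end{equation}
and let $u_P(T)$ be the minimizing letter, which is unique almost surely. We think of $u_P$ as the winner of a race and of $\gamma_P$ as the winning time.

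\begin{lemma}
The function $\phi_P$ is a probability density with respect to $\mu$. Let $T$ have this density, and let $Q$ be a distribution on $\mathcal U$ with $d=\KL(P\|Q)<\infty$. Then $u_P(T)$ has distribution $P$, and
\begin{align}
\Pr\{u_Q(T)\ne u_P(T)\}&\le\epsilon\sqrt{d^2+2d},\label{mis}\\
\E\left[\left(\frac{\gamma_Q(T)}{\gamma_P(T)}\right)^{\epsilon}\right]&\le1+\epsilon d.\label{ren}
\end{align}
\label{lem:race}
\end{lemma}

The proof appears in Appendix A. The intuition is as follows. Under $\phi_P$, the winner leads by a logarithmic margin that is roughly exponential with mean $1/\epsilon$. If $\ln(P(u)/Q(u))$ is below this margin, an observer who knows only $Q$ identifies the winner. Otherwise the observer may err, but $\ln(\gamma_Q/\gamma_P)$ is then about as large as the margin and no larger. The essential point is that the law of $T$ does not depend on $Q$.

Now take a test channel with $I=I(X;U|Y)$. Given $(X,Y)=(x,y)$, apply Lemma \ref{lem:race} with $P=p(\cdot|x)$ and $Q=p(\cdot|y)$, and put
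\begin{equation}
U=u_P(T),\qquad \tilde U=u_Q(T),\qquad \Lambda=\frac{\phi_P(T)}{\phi_Q(T)},\qquad s=\frac{\epsilon}{1-\epsilon}.
\label{newchan}
\end{equation}
Then $T\leftrightarrow X\leftrightarrow Y$ is a Markov chain, $(X,Y,U)$ has its original distribution, and $\tilde U$ is a function of $(T,Y)$. Also, $\Lambda^s=(\gamma_Q/\gamma_P)^\epsilon$. The mean of $d$ over $(X,Y)$ is $I$, and $\sqrt{d^2+2d}$ is concave in $d$. Therefore,
\begin{equation}
\Pr\{\tilde U\ne U\}\le\epsilon\sqrt{I^2+2I},\qquad \E\Lambda^s\le1+\epsilon I.
\label{conv}
\end{equation}
Observe that $\E\Lambda^s$ is a Ziv--Zakai functional of the convex function $t^{1-\alpha}$ used in \cite{RM}, with $\alpha=1+s$. For the original test channel, the corresponding quantity $\E e^{s\imath}$ admits no bound in terms of $I$.

\begin{theorem}
For every memoryless source with side information over finite alphabets, every distortion measure with values in $[0,1]$, and all $R\ge0$, $n\ge1$ and $t>0$,
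\begin{equation}
D_n(R)\le\DWZ(R)+t+2\left[(1+t)e^{-t}\right]^n.
\label{ub}
\end{equation}
In particular,
\begin{equation}
D_n(R)\le\DWZ(R)+\frac{\sqrt{\ln n}+3}{\sqrt n}.
\label{ub2}
\end{equation}
Moreover, for every $\delta>0$ there is a code of length $n$ and rate $R$ for which
\begin{equation}
\Pr\left\{\frac1n\sum_{i=1}^n\rho(X_i,\hat X_i)>\DWZ(R)+t+\delta\right\}\le2\left[(1+t)e^{-t}\right]^n+e^{-2n\delta^2}.
\label{ub3}
\end{equation}
\label{thm:ub}
\end{theorem}

\begin{proof}
Let $(U,g)$ attain the minimum in (\ref{wz}), so that $I\le R$. We distinguish two cases.

Suppose first that $2t\ge\sqrt{R^2+2R}$, which implies $t\ge\sqrt{R/2}$. The decoder ignores the message, draws $\hat U_i$ from $p(\cdot|Y_i)$ independently for each $i$, and outputs $g(\hat U_i,Y_i)$. By the inequalities of Pinsker and Jensen, the mean total variation distance between $p(\cdot|X)$ and $p(\cdot|Y)$ is at most $\sqrt{R/2}\le t$. The per-letter distortions are thus i.i.d.\ with mean at most $\DWZ(R)+t$. This gives (\ref{ub}), and Hoeffding's inequality gives (\ref{ub3}).

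In the remaining case, set
\[
\epsilon=\frac{t}{\sqrt{R^2+2R}}<\frac12,
\]
so that $s<1$. Apply Lemma \ref{lem:pml} to the pair $(X^n,Y^n)$, with the measure $\mu^n$, the densities $\prod_i\phi_{p(\cdot|x_i)}$ and $\prod_i\phi_{p(\cdot|y_i)}$, and $M=\lfloor e^{nR}\rfloor\ge e^{nR}/2$. The triples $(X_i,Y_i,T^{(i)})$ so obtained are independent copies of the triple $(X,Y,T)$ in (\ref{newchan}). For $v\ge0$ we have $v/(M+v)\le\min\{1,v/M\}\le(v/M)^s$. Hence, by (\ref{pml}) and (\ref{conv}), the decoder fails to recover $(T^{(1)},\ldots,T^{(n)})$ with probability at most
\begin{equation}
M^{-s}(1+\epsilon R)^n\le2\exp\{-n[sR-\ln(1+\epsilon R)]\}.
\label{fail}
\end{equation}
Let $\psi(v)=v-\ln(1+v)$. Since $\psi'(v)\le v$ for $v\ge0$,
\[
\psi(t)-\psi(\epsilon R)\le\frac{t^2-\epsilon^2R^2}{2}=\epsilon^2R.
\]
Together with $s\ge\epsilon+\epsilon^2$, this yields
\[
sR-\ln(1+\epsilon R)\ge\epsilon^2R+\psi(\epsilon R)\ge\psi(t).
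\]
The failure probability is therefore at most $2e^{-n\psi(t)}=2[(1+t)e^{-t}]^n$.

The decoder outputs $\hat X_i=g(u_{p(\cdot|Y_i)}(\hat T^{(i)}),Y_i)$. Unless it has failed, $\hat X_i=g(\tilde U_i,Y_i)$ for all $i$. The random variables $\rho(X_i,g(\tilde U_i,Y_i))$ are i.i.d., take values in $[0,1]$, and by (\ref{conv}) have mean at most $\DWZ(R)+t$. Adding the failure probability to this mean gives (\ref{ub}). Adding it to Hoeffding's bound gives (\ref{ub3}).

In both cases, each bound holds on average over randomness that is independent of the source. It therefore holds for some deterministic code.

Finally, (\ref{ub2}) is trivial for $n=1$. For $n\ge2$, take $t=\sqrt{(\ln n)/n}$. Since $\psi(t)\ge t^2/2-t^3/3$ and $nt^3=(\ln n)^{3/2}/\sqrt n\le(3/e)^{3/2}$,
\[
2e^{-n\psi(t)}\le\frac{2}{\sqrt n}\exp\left\{\frac13\left(\frac3e\right)^{3/2}\right\}<\frac{3}{\sqrt n}.\qedhere
\]
\end{proof}

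\subsection{A matching lower bound}

We use sources whose side information lacks a random amount of information. Let $X_i=(B_{i,1},\ldots,B_{i,m})$, where the components are independent and uniform on a set of size $q$. Write $B_{i,>j}=(B_{i,j+1},\ldots,B_{i,m})$. Let $V_1,V_2,\ldots\in\{0,\ldots,m\}$ be independent of each other and of the source, and let
\begin{equation}
Y_i=(V_i,B_{i,>V_i}).
\label{source}
\end{equation}
In words, the first $V_i$ components are erased. The distortion is the Hamming distortion between $X_i$ and $\hat X_i$, each regarded as one letter. Put $L=\ln q$ and $\eta=(\ln2)/L$. When the $V_i$ are copies of $V$, we have $H(X|Y)=L\,\E V$, and $\DWZ(R)=0$ for $R\ge H(X|Y)$.

\begin{lemma}
Let $Z$ be a function of $X^N$, and let $S$ be a function of $\{(X_k,V_k)\}_{k\ne i}$. The $V_k$ may have different distributions. Define $J_{ij}(S)=I(Z;B_{i,j}|B_{i,>j},S)$. Then
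\begin{equation}
H(Z|Y_i,S)=H(Z|X_i,S)+\sum_{j=1}^m\Pr\{V_i\ge j\}J_{ij}(S).
\label{decomp}
\end{equation}
If $B_{i,j}$ can be guessed from $(Z,B_{i,>j},S)$ and independent randomness with error probability at most $p_e$, then $J_{ij}(S)\ge L(1-p_e-\eta)$.
\label{lem:dec}
\end{lemma}

The next lemma estimates a change of measure. Let $W_1,\ldots,W_n$ be independent exponential random variables of rate $1-\theta$, where $0<\theta<1$. Their likelihood ratio with respect to rate $1$ is $\mathcal L=(1-\theta)^n\exp\{\theta\sum_kW_k\}$.

\begin{lemma}
Let $0<A<\sqrt n/2$, $\zeta=5A^2/(2\sqrt n)$ and $\beta(\theta)=\Pr\{\mathcal L>e^{A^2/2}\}$. Then
\begin{equation}
\int_0^{2A}\left[1-\beta(a/\sqrt n)\right]da\ge A-\zeta-\frac1{4A},
\label{area}
\end{equation}
and $\beta(a/\sqrt n)\le(A-\zeta-a)^{-2}$ for $0<a<A-\zeta$.
\label{lem:com}
\end{lemma}

These two lemmas are proved in Appendices B and C. In the following theorem, the encoder sees an arbitrarily long source sequence and only the entropy of its output is constrained. The theorem thus covers time-sharing and variable-rate prefix codes.

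\begin{theorem}
There are absolute constants $C$ and $n_0$ such that, for every $n\ge n_0$, some source of the form (\ref{source}) has the following property under Hamming distortion. Let $R=H(X|Y)$, so that $\DWZ(R)=0$. Let $N$ be arbitrary, let $Z$ be a function of $X^N$ with $H(Z)\le NR$, and let $D=\frac1N\sum_{i=1}^N\Pr\{\hat X_i\ne X_i\}$.

(a) If each $\hat X_i$ is a function of $Z$ and of at most $n$ side information samples, at positions fixed in advance, then
\[
D\ge\frac1{\sqrt n}\left(\sqrt{\ln n}-C\,\frac{\ln\ln n}{\sqrt{\ln n}}\right).
\]

(b) If each $\hat X_i$ is a function of $Z$ and $\{Y_k:k\le i+n\}$, then
\[
D\ge\frac1{\sqrt n}\left(\sqrt{\ln n}-C(\ln n)^{1/6}\right).
\]
\label{thm:lb}
\end{theorem}

\begin{proof}
All constants implied by $O(\cdot)$ in this proof are absolute. We may assume that $D\le\sqrt{(\ln n)/n}$.

Take $m=n^2$ and $q=2^n$, so that $\eta=1/n$. Let $V_i=\min\{m,\lfloor nW_i\rfloor\}$, where the $W_i$ are independent and exponential. We say that sample $i$ has parameter $\theta\in[0,1)$ if $W_i$ has rate $1-\theta$. In that case, with $w_j=j/n$,
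\[
\Pr\{V_i\ge j\}=e^{-(1-\theta)w_j},\qquad j=1,\ldots,m.
\]
The source of the theorem has $\theta=0$, and $R=L\sum_je^{-w_j}$. For this source, let
\[
\pi_j=(1-e^{-1/n})e^{-w_j}=\Pr\{w_j\le W_i<w_j+1/n\},
\]
and let $e_{ij}=\Pr\{\hat X_i\ne X_i|V_i=j\}$. Since $\pi_j\le\Pr\{V_i=j\}$, $\E W_i=1$ and $\E W_i^2=2$,
\begin{equation}
\frac1N\sum_{i,j}\pi_je_{ij}\le D,\qquad
1-O(1/n)\le\sum_j\pi_jw_j\le1,\qquad
\sum_j\pi_jw_j^2\le2.
\label{moments}
\end{equation}
Here the lower bound follows from $\sum_j\pi_jw_j\ge\E[W_i1_{W_i<n}]-1/n$. Let $H_\theta$ denote $H(Z|Y^N)$ when all samples have parameter $\theta$, the code being unchanged, and put $c=(1-e^{-1/n})/(NL)$.

\emph{Step 1: a small distortion leaves little room for $H_\theta$ to grow.}
Apply (\ref{decomp}) with $\theta=0$ and $S=(X^{i-1},Y_{i+1}^N)$, and sum over $i$. The entropies telescope, and $H(Z|X^N)=0$. Given $(Z,B_{i,>j},S)$, one can generate $Y^{i-1}$ by independent erasures and run the decoder with $V_i=j$. Hence Lemma \ref{lem:dec} gives
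\[
H_0=\sum_{i,j}e^{-w_j}J_{ij}(X^{i-1},Y_{i+1}^N)\ge NR-L\sum_{i,j}e^{-w_j}(e_{ij}+\eta).
\]
Since $H_\theta\le H(Z)\le NR$, we conclude that for every $\theta$,
\begin{equation}
D+\eta\ge c\,(H_\theta-H_0).
\label{room}
\end{equation}

\emph{Step 2: $H_\theta$ grows as long as the decoder keeps working.}
Define $e_{ij}(\theta)$ as the error probability of $\hat X_i$ given $V_i=j$, under the following laws. In case (a), all other samples have parameter $\theta$. In case (b), the samples before $i$ have parameter $0$ and those after $i$ have parameter $\theta$. Let $J_{ij}^\theta$ be $J_{ij}(\{Y_k\}_{k\ne i})$ under the same laws. By Lemma \ref{lem:dec}, $J^\theta_{ij}\ge L(1-e_{ij}(\theta)-\eta)$. Put
\[
\Phi(\theta)=\frac1N\sum_{i,j}\pi_jw_j\left(1-e_{ij}(\theta)-\eta\right).
\]

The entropy $H(Z|Y^N)$ is affine in the distribution of each $V_i$, with coefficients given by (\ref{decomp}). In case (a), we differentiate and use $J^\theta_{ij}\ge0$:
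\[
c\,\frac{dH_\theta}{d\theta}=c\sum_{i,j}w_je^{-(1-\theta)w_j}J_{ij}^\theta\ge c\sum_{i,j}w_je^{-w_j}J_{ij}^\theta\ge\Phi(\theta).
\]
In case (b), we change the parameters from $0$ to $\theta$ one at a time, in the order $N,N-1,\ldots,1$. This gives
\[
c\,(H_\theta-H_0)=c\sum_{i,j}e^{-w_j}(e^{\theta w_j}-1)J_{ij}^\theta\ge\theta\,\Phi(\theta).
\]
By (\ref{room}), we obtain, respectively,
\begin{equation}
\text{(a)}\quad D+\eta\ge\int_0^\theta\Phi(\theta')\,d\theta',\qquad\qquad
\text{(b)}\quad D+\eta\ge\theta\,\Phi(\theta).
\label{two}
\end{equation}

\emph{Step 3: the decoder keeps working up to $\theta\approx\sqrt{(\ln n)/n}$.}
Set
\[
A=\sqrt{\ln n-5\ln\ln n},\qquad \tau=e^{A^2/2}=\frac{\sqrt n}{(\ln n)^{5/2}},
\]
so that $\tau D\le(\ln n)^{-2}$. In both cases, $e_{ij}(\theta)$ and $e_{ij}$ are probabilities of the same event, and at most $n$ of the variables $W_k$ on which this event depends change their law. Add dummy variables to make this number exactly $n$. Splitting the event according to whether $\mathcal L\le\tau$, we get
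\[
e_{ij}(\theta)\le\min\{1,\tau e_{ij}\}+\beta(\theta).
\]
By the Cauchy--Schwarz inequality, the bound $\min\{1,v\}^2\le v$, and (\ref{moments}),
\[
\frac1N\sum_{i,j}\pi_jw_j\min\{1,\tau e_{ij}\}\le\sqrt{2\tau D}\le\frac{\sqrt2}{\ln n}.
\]
Consequently, uniformly in $\theta$,
\begin{equation}
\Phi(\theta)\ge1-\beta(\theta)-O(1/\ln n).
\label{phi}
\end{equation}

In case (a), take $\theta=2A/\sqrt n$ in (\ref{two}). Then (\ref{area}) and (\ref{phi}) give
\[
\sqrt n\,D\ge A-O\left(\frac1{\sqrt{\ln n}}\right)=\sqrt{\ln n}-O\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right).
\]
In case (b), take $\theta=(A-A^{1/3})/\sqrt n$. Lemma \ref{lem:com} gives $\beta(\theta)=O(A^{-2/3})$, and hence $\sqrt n\,D\ge A-O(A^{1/3})$, as required.
\end{proof}

Together, the two theorems determine the worst case.

\begin{corollary}
As $n\to\infty$,
\begin{equation}
\Delta_n=\sqrt{\frac{\ln n}{n}}\left(1+O\left(\frac{\ln\ln n}{\ln n}\right)\right).
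\end{equation}
\label{cor}
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lb}(a) with $N=n$. For the upper bound, take $t=\sqrt{(\ln n+\ln\ln n)/n}$ in (\ref{ub}). The last term there is then $O(1/\sqrt{n\ln n})$.
\end{proof}

This completes the proof of (\ref{main}). A repeated block code of length $n$ satisfies the restriction in Theorem \ref{thm:lb}(b). Thus, to leading order, the worst-case loss is determined by the decoder's look-ahead alone. Variable-rate coding, memory and additional delay at the encoder do not reduce it.

\section{Applications}

Throughout this section, the alphabets are finite and the distortion measure takes values in $[0,1]$.

\subsubsection*{Large alphabets}

By Corollary \ref{cor}, the least block length that guarantees an excess distortion of at most $\delta$, for all sources and rates, is
\[
(2+o(1))\,\frac{\ln(1/\delta)}{\delta^2}\qquad\text{as }\delta\to0.
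\]
As a numerical example, (\ref{ub}) with $t=0.036$ shows that codes of length $10^4$ always come within $0.04$ of the WZ function. A letter may here be an entire image, with arbitrary dependence among its pixels, provided that different letters are i.i.d.

The proof of Theorem \ref{thm:ub} is unchanged if $\rho$ also depends on $y$. It therefore covers the computation of a function $F(X,Y)$ at the decoder. Suppose that a one-way protocol computes $F$ with error probability $p_e$, using a message $U$ with information cost $I(X;U|Y)=R$. Then $n$ independent instances can be computed from a fixed-length message of at most $nR$ nats, with average error probability at most $p_e+(\sqrt{\ln n}+3)/\sqrt n$ per instance. The lengths of the inputs play no role.

\subsubsection*{Scalar codes and time-sharing}

We now return to the codes of \cite{RM}. The least distortion obtainable by time-sharing fixed-rate scalar codes is
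\[
D_1^*(R)=\inf\left\{\E D_1(\ln M):\ \E\ln M\le R\right\},
\]
where $M$ is a random positive integer taking finitely many values.

Without time-sharing, the worst-case gap $D_1(R)-\DWZ(R)$ tends to $1$ as $R\to\infty$. To see this, take a uniform source on $K=\lceil e^{R+\sqrt R}\rceil$ letters, a constant $Y$ and Hamming distortion. Then $D_1(R)\ge1-e^R/K$, while $\DWZ(R)\le1-R/\ln K$. Time-sharing halves this worst case.

\begin{theorem}
For every source, every distortion measure with values in $[0,1]$ and every $R>0$,
\[
D_1^*(R)\le\DWZ(R)+\frac12+\frac{\ln3}{2R}.
\]
The supremum of $D_1^*(R)-\DWZ(R)$ over these sources and distortion measures tends to $1/2$ as $R\to\infty$.
\end{theorem}

\begin{proof}
Let $(U,g)$ attain (\ref{wz}). Lemma \ref{lem:pml}, applied to the test channel itself, gives
\[
D_1(\ln M)\le\DWZ(R)+\E\left[\frac{e^{\imath}}{M+e^{\imath}}\right]
\]
for every fixed $M$. Take $M=\lfloor e^r\rfloor\ge e^r/2$, with $r$ uniform on $[0,2R]$. (This is the randomization used in the game of Bell and Cover \cite{BC}.) The average rate is at most $R$. The average of the last term is at most
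\[
\frac1{2R}\,\E\int_0^\infty\frac{2e^{\imath}}{e^r+2e^{\imath}}\,dr
=\frac{\E\,\imath+\E\ln(2+e^{-\imath})}{2R}\le\frac{R+\ln3}{2R},
\]
by Jensen's inequality and $\E e^{-\imath}\le1$.

For the lower bound, use the source (\ref{source}) with $V$ uniform on $\{1,\ldots,m\}$, where $m=\lfloor\sqrt R\rfloor$ and $q=\lfloor e^{2R/(m+1)}\rfloor$. Then $H(X|Y)\le R$, so $\DWZ(R)=0$. Consider a scalar code with $M$ messages and distortion $D$, and let $e_j$ be its error probability given $V=j$. By the chain rule and Lemma \ref{lem:dec},
\[
\ln M\ge I(Z;X)=\sum_{j=1}^mI(Z;B_j|B_{>j})\ge L\sum_{j=1}^m(1-e_j-\eta)=mL(1-D-\eta).
\]
This inequality is linear in $(\ln M,D)$, so $D_1^*(R)\ge1-\eta-R/(mL)$. The right-hand side tends to $1/2$.
\end{proof}

\subsubsection*{The variance of the information density}

Second-order results such as \cite{WKT} and \cite{Zhou} involve the fluctuations of $\imath$ under an optimal test channel. Lemma \ref{lem:race} shows that these fluctuations are controlled by the slope of the WZ function, whatever the alphabets.

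\begin{theorem}
Let $\rho$ take values in $[0,1]$, let $\lambda>0$, and let $(U,g)$ minimize $\E\rho(X,g(U,Y))+\lambda I(X;U|Y)$ over all finite test channels and decoding functions. Then $\mathrm{Var}(\imath)\le1/\lambda^2$.
\end{theorem}

In particular, wherever the WZ rate-distortion function has a finite nonzero derivative, the standard deviation of $\imath$ under an optimal test channel is at most $|R_{WZ}'(D)|$.

\begin{proof}
Let $\sigma^2=\mathrm{Var}(\imath)$ and $\kappa=\sqrt{I^2+2I}$. We use the construction (\ref{newchan}) and let $\epsilon\to0$, with the source fixed. Put $\jmath=\ln(\gamma_Q/\gamma_P)$. On the event $\{\tilde U=U\}$, which has probability $1-O(\epsilon)$, we have $\jmath=\imath$. Since $e^v-1-v\ge0$ and $\imath$ is bounded, (\ref{conv}) gives
\[
\epsilon I-\epsilon\,\E\jmath\ge\E\left[e^{\epsilon\jmath}-1-\epsilon\jmath\right]\ge\frac{\epsilon^2}{2}\,\E\,\imath^2-O(\epsilon^3).
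\]
Let $U'=(u_{p(\cdot|y)}(T))_{y\in\mathcal Y}$. This is a finite-valued function of $T$, and $\tilde U$ is a function of $(U',Y)$. We have
\[
I(X;U'|Y)\le I(X;T|Y)\le\E\ln\Lambda=(1-\epsilon)\,\E\jmath\le I-\frac\epsilon2(\sigma^2+\kappa^2)+O(\epsilon^2).
\]
The second inequality holds because the difference is the mean relative entropy between the conditional law of $T$ given $Y$ and $\phi_{p(\cdot|Y)}\mu$. Replacing $U$ by $\tilde U$ increases the distortion by at most $\epsilon\kappa$. The optimality of $(U,g)$ therefore implies $\lambda(\sigma^2+\kappa^2)\le2\kappa$. Hence $\lambda^2\sigma^2\le2\lambda\kappa-\lambda^2\kappa^2\le1$.
\end{proof}

\section{Future Directions}

The sources in Theorem \ref{thm:lb} have rates that grow with $n$. We have not determined the worst-case loss at a fixed rate, where the constant may be smaller than one. Unbounded distortion measures, such as the squared error under a moment condition, are also not covered, because a decoding failure no longer has a bounded cost. Another question is whether the inner bounds of other multiterminal problems are approached uniformly over all sources. Lemma \ref{lem:race} does not apply directly when the side information is itself the output of an earlier decoder, since rare errors in that output may carry a large information density.

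\section*{Appendix A - Proof of Lemma \ref{lem:race}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}
Under $\mu$, the joint density of $(u_P,\gamma_P)$ at $(u,\gamma)$ is $P(u)e^{-\gamma}$. Given these values, the differences $T_v-\gamma P(v)$, $v\ne u$, are independent exponentials of mean one, by the memoryless property. The factor $\phi_P$ depends only on $\gamma_P$, and it turns the density $e^{-\gamma}$ into the Gamma density $\gamma^{\epsilon-1}e^{-\gamma}/\Gamma(\epsilon)$. Hence $\phi_P$ is a probability density. Under it, $u_P$ still has distribution $P$ and is independent of $\gamma_P$, and the conditional law of the differences is unchanged.

For $r>0$ and $P(u)>0$, define
\[
r_u=\frac{P(u)}{Q(u)},\qquad
\ell(r)=\sum_v\max\{P(v),rQ(v)\}=1+\sum_v(rQ(v)-P(v))_+.
\]
Note that $\ell(r)\ge\max\{1,r\}$. If $r\le r_u$, the term $v=u$ in the last sum vanishes, and so
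\begin{equation}
\Pr\{T_v>r\gamma_PQ(v)\text{ for all }v\ne u\mid u_P=u\}=\E e^{-\gamma_P(\ell(r)-1)}=\ell(r)^{-\epsilon}.
\label{key}
\end{equation}

\emph{Proof of (\ref{mis}).} For $r=r_u$, the event in (\ref{key}) says that $u_Q=u$. Therefore,
\[
\Pr\{u_Q\ne u_P\}=\sum_uP(u)\left(1-\ell(r_u)^{-\epsilon}\right)\le\epsilon h,\qquad h=\sum_uP(u)\ln\ell(r_u)\ge0.
\]
Let $\omega$ and $\omega'$ be independent copies of $Q(U)/P(U)$, where $U$ has distribution $P$. For $w>0$,
\[
w\,\ell(1/w)=1+\sum_v(wP(v)-Q(v))_+=1+\E(w-\omega')_+.
\]
Since $d=-\E\ln\omega$, Jensen's inequality gives
\begin{equation}
h\le d+\ln\left(1+\tfrac12\E|\omega-\omega'|\right).
\label{hb}
\end{equation}
We factor $\omega-\omega'=(\sqrt\omega-\sqrt{\omega'})(\sqrt\omega+\sqrt{\omega'})$ and apply the Cauchy--Schwarz inequality. As $\E\omega\le1$ and $\E\sqrt\omega\ge e^{-d/2}$, we obtain
\[
\tfrac12\E|\omega-\omega'|\le\sqrt{(\E\omega)^2-(\E\sqrt\omega)^4}\le\sqrt{1-e^{-2d}}.
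\]
Thus (\ref{hb}) yields $h\le\ln(e^d+\sqrt{e^{2d}-1})$, that is, $\ln\cosh h\le d$. For $v\ge0$ we have $\tanh v\ge v/\sqrt{1+v^2}$, because $\sinh v\ge v$. Integration gives $\ln\cosh h\ge\sqrt{1+h^2}-1$. Hence $h^2\le d^2+2d$, which proves (\ref{mis}).

\emph{Proof of (\ref{ren}).} Let $G(r)=\sum_{u:\,r_u>r}P(u)$. Given $u_P=u$, the event $\gamma_Q>r\gamma_P$ occurs exactly when $r<r_u$ and the event in (\ref{key}) occurs. Hence $\Pr\{\gamma_Q/\gamma_P>r\}=G(r)\ell(r)^{-\epsilon}$. With $z(r)=r/\ell(r)\le1$, we get
\begin{align}
\E\left[\left(\frac{\gamma_Q}{\gamma_P}\right)^\epsilon\right]
&=\epsilon\int_0^\infty z^\epsilon\,\frac{G}{r}\,dr\nonumber\\
&\le\epsilon\int_0^\infty z^\epsilon\,\frac{G}{r\ell}\,dr+\epsilon\int_0^\infty\frac Gr\left(1-\frac1\ell\right)dr.
\label{split}
\end{align}
The function $\ell$ is piecewise linear, and $\ell-r\ell'=G$ away from its corners. Consequently, $(\ln z)'=G/(r\ell)$. Since $z(r)\to0$ as $r\to0$ and $z(r)=1$ for large $r$, the first term in (\ref{split}) equals $1$. For the second term, take $0<r_0<\min_ur_u$. Then
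\[
\int_{r_0}^\infty\frac Gr\,dr=d-\ln r_0,\qquad
\int_{r_0}^\infty\frac G{r\ell}\,dr=-\ln z(r_0)=\ln\ell(r_0)-\ln r_0.
\]
The difference is $d-\ln\ell(r_0)$, which tends to $d$ as $r_0\to0$. The second term in (\ref{split}) therefore equals $\epsilon d$.
\end{proof}

\section*{Appendix B - Proof of Lemma \ref{lem:dec}}

\begin{proof}
Since $V_i$ is independent of $(X^N,S)$,
\[
H(Z|Y_i,S)=\sum_{v=0}^m\Pr\{V_i=v\}H(Z|B_{i,>v},S).
\]
By the chain rule, $H(Z|B_{i,>v},S)=H(Z|X_i,S)+\sum_{j=1}^vJ_{ij}(S)$. Changing the order of summation gives (\ref{decomp}).

The component $B_{i,j}$ is uniform and independent of $(B_{i,>j},S)$. Thus
\[
J_{ij}(S)=L-H(B_{i,j}|Z,B_{i,>j},S).
\]
By Fano's inequality, the last entropy is at most $\ln2+p_eL$.
\end{proof}

\section*{Appendix C - Proof of Lemma \ref{lem:com}}

\begin{proof}
Write $(1-\theta)\sum_kW_k=n+\sqrt n\,\xi$. The law of $\xi$ does not depend on $\theta$, and it has mean zero and variance one. Since $\ln(1-\theta)\le-\theta-\theta^2/2$, the event $\mathcal L>e^{A^2/2}$ implies
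\[
n+\sqrt n\,\xi>(1-\theta)\left(\frac{A^2}{2\theta}+n+\frac{n\theta}2\right).
\]
For $\theta=a/\sqrt n$ with $0<a\le2A$, this reads
\[
\xi>\frac{A^2-a^2}{2a}-\frac{A^2+a^2}{2\sqrt n}.
\]
The first term on the right equals $A-a+(A-a)^2/(2a)$, and the second is at most $\zeta$. Hence
\[
\beta(a/\sqrt n)\le\Pr\{\xi>A-\zeta-a\}.
\]
The last claim of the lemma follows from Chebyshev's inequality. Integrating over $a$, we get
\begin{align*}
\int_0^{2A}\left[1-\beta(a/\sqrt n)\right]da&\ge\E\min\{(A-\zeta-\xi)_+,2A\}\\
&\ge\E\min\{A-\xi,2A\}-\zeta\\
&=A-\E(-\xi-A)_+-\zeta.
\end{align*}
Finally, $(v-A)_+\le v^2/(4A)$ for all real $v$, which gives (\ref{area}).
\end{proof}

\end{document}
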